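# RANK CORRELATION AND THE VALUE OF AN AUXILIARY VARIATE IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A costly variate $Y$ is often accompanied by a cheap variate $X$ whose distribution is known or can be sampled freely. Ahmad and Singh (1985) asked whether $X$ helps in estimating the density $f$ of $Y$ from $n$ pairs. They proposed the ratio estimator $\hat f_R(y)=\hat f(y)\psi(x)/\hat\psi(x)$, where $\psi$ is the density of $X$ and $\hat f,\hat\psi$ are kernel estimators. Their main result, Theorem 1.1, expands the bias and variance of $\hat f_R$. The resulting rate of convergence is that of $\hat f$.

Later work without a model for the dependence also refines the kernel estimator. Known moments lower its variance by a term of order $1/n$ (Chen (1997), Oryshchenko and Smith (2019)). Other uses of auxiliary observations appear in Bandyopadhyay, Bose and Sengupta (2010), Mostafa and Ahmad (2019), and Cannings and Fan (2022). The rate $1/n$ for the mean squared error (MSE) is available in certain regression models with errors independent of $X$ (Schick and Wefelmeyer (2013)). Chao and Dobriban (2023) find the minimax rate when only a slightly perturbed sample is observed.

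Here we determine the order of the minimax MSE when nothing is assumed about the dependence except a bound on a rank correlation. For example, let $f$ be bounded away from zero and have a Lipschitz derivative near $y$. Let Spearman's correlation be at least $1-\delta$, and let $N$ additional observations on $X$ be available. Then the minimax MSE at $y$ has the exact order
$$n^{-4}+(n+N)^{-4/5}+\min\{n^{-4/5},\ (\delta/n)^{1/2}\},$$
and the middle term disappears if the distribution of $X$ is known. So the usual rate $n^{-4/5}$ can be improved if and only if $\delta=o(n^{-3/5})$ and $N/n\to\infty$, and the MSE can be as small as $n^{-4}$. To our knowledge these rates are new.

In Section 1 we construct a ratio type estimator and bound its MSE for every sample size, every Hölder smoothness and every $L^p$ measure of rank discordance. The estimator uses the smoothness class of $f$, but needs no knowledge of the dependence. When the dependence is weak, it equals the kernel estimator except with exponentially small probability.

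Several ingredients are borrowed. Fitting group averages goes back to Wald (1940), and the use of auxiliary quantiles to Kuk and Mak (1989), among others. Cattaneo, Jansson and Ma (2020) estimate a density by fitting a polynomial to a distribution function. Our bandwidth rule is the interval form (Goldenshluger and Nemirovski (1997)) of the method of Lepski (1990), used with a known bias bound as in Liu and Gao (2019). The median of subsample estimates is due to Nemirovski and Yudin (1983).

In Section 2 we prove matching lower bounds and deduce the rates for Spearman's and Kendall's coefficients. We also show that adapting to both the smoothness and the dependence is impossible without polynomial loss. Our results concern the order of the risk; the constants are not sharp.

## 1. RATIO TYPE ESTIMATORS BASED ON MATCHED ORDER STATISTICS

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with continuous marginal distribution functions $\Psi$ and $F$. Then $U=\Psi(X)$ and $V=F(Y)$ are uniform on $[0,1]$. Fix a point $y$ and numbers $s>0$, $L>0$, $b\ge2$. Put $r=\lceil s\rceil$ and $v=F(y)$.

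Let $\mathcal P$ be the class of joint laws for which $F$ has, on $[y-\frac14,y+\frac14]$, a density $f$ satisfying
$$1/b\le f\le b,\qquad |f^{(r-1)}(t)-f^{(r-1)}(t')|\le L|t-t'|^{s-r+1}.$$
For $1\le p\le\infty$ and $\sigma\ge0$, let $\mathcal P(p,\sigma)$ consist of the laws in $\mathcal P$ with
$$\|U-V\|_p\le\sigma .$$
Neither a joint density nor smoothness of $\Psi$ is required. Throughout, $C$ and $c$ are positive constants depending only on $s,L,b$, and $\asymp$ means equality up to such constants.

The rates involve the bandwidths
$$h_0=n^{-\frac1{2s+1}},\quad h_1=(\sigma n^{1/p-1})^{\frac1{s+2}},\quad h_2=(\sigma^p/n)^{\frac1{2s+2+p}},\quad h_3=(\sigma^2/n)^{\frac1{2s+3+2/p}},$$
$$h_\sigma=\begin{cases}\min(h_0,h_1,h_2),&1\le p<2,\\ \min(h_0,h_3),&2\le p\le\infty .\end{cases}$$
Put $\sigma_0=h_0^{1+1/p}$. At $\sigma=\sigma_0$ we have $h_1\ge h_2=h_0$ if $p<2$, and $h_3=h_0$ if $p\ge2$. Hence $h_\sigma=h_0$ for $\sigma\ge\sigma_0$, while comparison of the powers of $\sigma$ gives
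$$\sigma/\sigma_0\le h_\sigma/h_0\le(\sigma/\sigma_0)^{1/(2s+3)}\qquad(\sigma\le\sigma_0).\tag{1.1}$$

### 1.1 THE CASE: $\Psi$ KNOWN

Order the $X$'s and the $Y$'s *separately*, and write $U_{(i)}=\Psi(X_{(i)})$ and $V_{(i)}=F(Y_{(i)})$. The observable $U_{(i)}$ will stand in for the unobservable $V_{(i)}$.

Put $w=2/(2r+1)$ and
$$I_k=[-1+2kw,\,-1+(2k+1)w],\qquad k=0,\dots,r.$$
For use in the proofs, add $I_{-1}=[-2,-2+w]$ and $I_{r+1}=[2-w,2]$. For $0<h\le1/8$ let
$$z_i=(Y_{(i)}-y)/h,\qquad S_k=\{i:z_i\in I_k\},$$
and let $\operatorname{av}_k$ denote the average over $i\in S_k$. Define
$$\hat f_h=\hat q'(0)/h,$$
where $\hat q$ is the polynomial of degree at most $r$ such that
$$\operatorname{av}_k\hat q(z_i)=\operatorname{av}_k\Psi(X_{(i)}),\qquad k=0,\dots,r.\tag{1.2}$$
If one of $S_0,\dots,S_r$ is empty, put $\hat f_h=0$.

For any polynomial $q$ of degree at most $r$, the average $\operatorname{av}_kq(z_i)$ is a value of $q$ at a point of $I_k$. These $r+1$ points lie in $[-1,1]$ and are at least $w$ apart. Lagrange interpolation therefore shows that (1.2) has exactly one solution, and that
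$$|q'(0)|\le B\max_{0\le k\le r}|\operatorname{av}_kq(z_i)|,\qquad B=r(r+1)w^{-r}.\tag{1.3}$$

Put $A=B(L+2)$ and $m=4r+1$. The proposed estimator $\tilde f$ is formed in three steps.

1. Let $\mathcal H$ be the set of powers of $2$ in $[1/n,1/8]$. Take $m$ disjoint subsamples of size $n'=\lfloor n/m\rfloor$. In each, intersect the intervals $[\hat f_h-Ah^s,\hat f_h+Ah^s]$, $h\in\mathcal H$, in decreasing order of $h$. Let $\check f$ be the midpoint of the last nonempty intersection, truncated to $[0,b]$.

2. Let $f^*$ be the median of the $m$ values of $\check f$. If $n<2m$, put $f^*=0$.

3. In the full sample let $\mathcal A=\{i:Y_i\le y\}$, and let $\mathcal A'$ be the set of indices of the $|\mathcal A|$ smallest $X_i$. With $Q=|\mathcal A\triangle\mathcal A'|$, put
$$\tilde f=f^*\ \text{ if }Q\le nh_0,\qquad \tilde f=\hat f\ \text{ otherwise}.$$

In step 3, $\hat f$ is any estimator with values in $[0,b]$ whose MSE is at most $Ch_0^{2s}$ throughout $\mathcal P$. One choice is the usual kernel estimator, truncated to $[0,b]$, with bandwidth $h_0$ and a bounded kernel on $[-\frac14,\frac14]$ whose moments of orders $1,\dots,r-1$ vanish (Tsybakov (2009), Section 1.2).

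**1.1 REMARK**

For $r=1$, write $\Delta=\operatorname{av}_1-\operatorname{av}_0$. Then
$$\hat f_h=\frac{\Delta(i/n)}{\Delta Y_{(i)}}\cdot\frac{\Delta\Psi(X_{(i)})/\Delta X_{(i)}}{\Delta(i/n)/\Delta X_{(i)}} .$$
This has the form $\hat f\,\psi/\hat\psi$, with difference quotients in place of kernel estimators. Matching the ranks chooses both the point $x$ and the width of the window around it, and this allows the errors of $\hat f$ and $\hat\psi$ to cancel.

We need four lemmas. The first two are classical; the first belongs to the theory of majorization (Hardy, Littlewood and Pólya (1934)).

**1.1 LEMMA**

*For $a,a'\in\mathbb R^n$ and any set $S$ of consecutive indices,*
$$\Big|\sum_{i\in S}(a_{(i)}-a'_{(i)})\Big|\le2\sup_t\Big|\sum_{i=1}^n\{\min(a_i,t)-\min(a_i',t)\}\Big|.$$

PROOF. For $1\le j\le n$ we have $\sum_i\min(a_i,t)-(n-j)t\le\sum_{i\le j}a_{(i)}$, with equality at $t=a_{(j)}$. The same holds for $a'$. So $|\sum_{i\le j}(a_{(i)}-a'_{(i)})|$ is at most the supremum above. A sum over $S$ is a difference of two such sums. ∎

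**1.2 LEMMA**

*If $(\zeta_i,\xi_i)$ are i.i.d. real pairs with $E\zeta_1^2<\infty$, then*
$$E\sup_t\Big|\sum_{i=1}^n\big[\zeta_i1(\xi_i\le t)-E\{\zeta_i1(\xi_i\le t)\}\big]\Big|^2\le16\,nE\zeta_1^2 .$$

PROOF. By symmetrization with independent signs $\epsilon_i$, the left side is at most $4E\sup_t|\sum_i\epsilon_i\zeta_i1(\xi_i\le t)|^2$. Given the pairs, these are partial sums of the $\epsilon_i\zeta_i$ arranged by increasing $\xi_i$. Doob's inequality bounds the conditional expectation of their squared maximum by $4\sum_i\zeta_i^2$. ∎

Let $T$ be the projection of $\mathbb R$ onto $W_h=[v-3bh,v+3bh]$, and put $g(z)=\min(z,z^2)$. The discordance at scale $h$ is measured by
$$Z_h=TU-TV,\qquad \Lambda_n(h)=nE\,g\Big(\frac{|Z_h|}{nh^{s+2}}\Big).$$
Note that $|Z_h|\le\min(|U-V|,6bh)$, and that $g(az)\le a^2g(z)$ for $a\ge1$.

**1.3 LEMMA**

*For every law in $\mathcal P$ and $0<h\le1/8$,*
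$$P\{|\hat f_h-f(y)|>Ah^s\}\le C\{(nh)^{-1}+\Lambda_n(h)\}.$$

PROOF. Put
$$d_i(t)=\min(TU_i,t)-\min(TV_i,t),\qquad D=\sup_t\Big|\sum_id_i(t)\Big|,\qquad Z_{h,i}=TU_i-TV_i .$$
Since $U$ and $V$ have the same law, $Ed_i(t)=0$. Given $\lambda>0$, split $d_i$ according to whether $|Z_{h,i}|\le\lambda$ or not, and centre both parts. Then $D\le D'+D''$, where $D'$ and $D''$ are the corresponding suprema.

Let the $\xi_i$ be conditionally independent given the data, with $\xi_i$ uniform on the segment joining $TU_i$ and $TV_i$. Then
$$d_i(t)=E\{Z_{h,i}1(\xi_i\le t)\mid U_i,V_i\}.$$
Jensen's inequality and Lemma 1.2 give $ED'^2\le16nE(Z_h^2;|Z_h|\le\lambda)$. Since $|d_i|\le|Z_{h,i}|$, we also have $ED''\le2nE(|Z_h|;|Z_h|>\lambda)$. By Markov's inequality,
$$P(D>\lambda)\le64\,nE\,g(|Z_h|/\lambda).\tag{1.4}$$

Put $c_0=w/(2b)$. Let $\mathcal E$ be the event that
$$D\le c_0nh^{s+2}/2\quad\text{and}\quad |S_k|\ge c_0nh\ \text{ for }-1\le k\le r+1 .$$
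Each $|S_k|$ is binomial with mean at least $2c_0nh$. By Chebyshev's inequality and (1.4), $P(\mathcal E^c)\le C\{(nh)^{-1}+\Lambda_n(h)\}$.

Suppose $\mathcal E$ occurs. For $i$ in any $S_k$ we have $|V_{(i)}-v|\le2bh$, so $TV_{(i)}=V_{(i)}$. As $T$ is nondecreasing, Lemma 1.1 gives
$$|\operatorname{av}_k(TU_{(i)}-V_{(i)})|\le2D/|S_k|\le h^{s+1},\qquad-1\le k\le r+1.\tag{1.5}$$
If $U_{(i)}>v+3bh$ for some $i\in S_0\cup\dots\cup S_r$, then $TU_{(j)}-V_{(j)}\ge bh$ for all $j\in S_{r+1}$, which contradicts (1.5). In the same way, $S_{-1}$ excludes $U_{(i)}<v-3bh$. Thus $U_{(i)}\in W_h$ for all $i\in S_0\cup\dots\cup S_r$, and $T$ can be dropped from (1.5) when $0\le k\le r$.

Let $q_0$ be the Taylor polynomial of degree $r$ of $z\mapsto F(y+hz)$ at $0$. Its error on $[-1,1]$ is at most $Lh^{s+1}$, and $q_0'(0)=hf(y)$. By (1.2) and (1.5),
$$|\operatorname{av}_k(\hat q-q_0)(z_i)|\le(L+1)h^{s+1},\qquad 0\le k\le r .$$
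Now (1.3) gives $|\hat f_h-f(y)|\le B(L+1)h^s\le Ah^s$. ∎

**1.4 LEMMA**

*Let the law belong to $\mathcal P$, and let $h_*\ge1/n$. If $\Lambda_n(h)\le Ch_*/h$ for $h_*\le h\le1/8$, then $\operatorname{MSE}(f^*)\le Ch_*^{2s}$.*

PROOF. The case $n<2m$ is trivial. Otherwise $n/n'\le2m$, so $\Lambda_{n'}\le2m\Lambda_n$.

Consider one subsample, and let $h\in\mathcal H$ with $h\ge h_*$. By Lemma 1.3, the interval at bandwidth $h$ misses $f(y)$ with probability at most $Ch_*/h$. Summing a geometric series, all intervals at bandwidths $\ge h$ contain $f(y)$ with probability at least $1-Ch_*/h$. On that event the last nonempty intersection lies inside the interval at $h$, so $|\check f-f(y)|\le2Ah^s$.

Put $A'=\max(2^{s+1}A,16^sb)$. For real $h\le1/16$ we round up to $\mathcal H$, and for $h>1/16$ we use $|\check f-f(y)|\le b$. This gives
$$P\{|\check f-f(y)|>A'h^s\}\le Ch_*/h\qquad\text{for all }h\ge h_* .$$
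The error of the median exceeds $A'h^s$ only if at least $2r+1$ of the independent subsample errors do. Hence
$$P\{|f^*-f(y)|>A'h^s\}\le C(h_*/h)^{2r+1}.$$
Since $2r+1>2s$, integration of this tail proves the lemma. ∎

Let $\pi$ be the probability that exactly one of the events $\{U\le v\}$, $\{V\le v\}$ occurs, and put $\alpha_n=2\exp(-n^{2s/(2s+1)}/12)$. We can now state the main theorem. It is shown in Section 2 that the bound in (a) cannot be improved.

**1.1 THEOREM**

*Let $\Psi$ be known. The estimator $\tilde f$, which does not depend on $p$ or $\sigma$, has the following properties for every $n\ge1$.*

*(a) For all $1\le p\le\infty$, $\sigma\ge0$ and all laws in $\mathcal P(p,\sigma)$,*
$$\operatorname{MSE}(\tilde f)\le C\,(n^{-2s}+h_\sigma^{2s}).$$

*(b) For every law in $\mathcal P$ with $\pi\ge2h_0$, we have $P(\tilde f\ne\hat f)\le\alpha_n$. In particular, the bias and variance of $\tilde f$ differ from those of $\hat f$ by at most $C\alpha_n$.*

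PROOF. Let $\mathcal B=\{i:U_i\le v\}$, $Q_1=|\mathcal A\setminus\mathcal B|$ and $Q_2=|\mathcal B\setminus\mathcal A|$. Both counts are binomial $(n,\pi/2)$. The sets $\mathcal B$ and $\mathcal A'$ are nested, so $|\mathcal B\triangle\mathcal A'|=|Q_1-Q_2|$. The triangle inequality for symmetric differences yields
$$2\min(Q_1,Q_2)\le Q\le2\max(Q_1,Q_2).$$
By the Chernoff bounds for the binomial distribution,
$$P(Q>nh_0)\le\alpha_n\ \text{ if }\pi\le h_0/2,\qquad P(Q\le nh_0)\le\alpha_n\ \text{ if }\pi\ge2h_0.\tag{1.6}$$
This proves (b), since both estimators lie in $[0,b]$. Note also that $\alpha_n\le Cn^{-2s}$.

For (a), we use two inequalities. The first follows from $g(z)\le z^2$. The second holds because $Z_h=0$ when $U$ and $V$ lie outside $W_h$ on the same side:
$$\Lambda_n(h)\le\frac{EZ_h^2}{nh^{2s+4}},\qquad P(Z_h\ne0)\le12bh+\pi.\tag{1.7}$$

*Step 1: $\operatorname{MSE}(\tilde f)\le Ch_0^{2s}$ throughout $\mathcal P$.* If $\pi\ge2h_0$, this follows from (b). Otherwise (1.7) and $|Z_h|\le6bh$ give $\Lambda_n(h)\le C(h_0/h)^{2s+1}$ for $h\ge h_0$. Apply Lemma 1.4 with $h_*=h_0$, and use $\operatorname{MSE}(\tilde f)\le\operatorname{MSE}(f^*)+\operatorname{MSE}(\hat f)$.

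By (1.1), this proves (a) when $\sigma\ge\sigma_0/36$.

*Step 2: $\sigma<\sigma_0/36$.* For $t>0$ we have $\pi\le P(|V-v|\le t)+P(|U-V|>t)$. Take $t=\sigma^{p/(p+1)}$, the exponent being $1$ if $p=\infty$, and note that $\pi=0$ if $\sigma=0$. Markov's inequality gives
$$\pi\le3\sigma^{p/(p+1)}\le h_0/2.\tag{1.8}$$
By (1.6), $\operatorname{MSE}(\tilde f)\le\operatorname{MSE}(f^*)+b^2\alpha_n$. It remains to check the hypothesis of Lemma 1.4 for $h_*=\max(1/n,h_\sigma)$. Here $h_\sigma<h_0$, by (1.1).

Let $p<2$. The inequality $g(z)\le z^p$ gives
$$\Lambda_n(h)\le n^{1-p}\sigma^ph^{-p(s+2)}=(h_1/h)^{p(s+2)}.$$
Also $Z_h^2\le(6bh)^{2-p}|U-V|^p$, so (1.7) gives
$$\Lambda_n(h)\le6b\,(h_2/h)^{2s+2+p}.$$
Since $h_\sigma=\min(h_1,h_2)$, the hypothesis holds.

Let $p\ge2$, so that $h_\sigma=h_3<h_0$. Then $\sigma^2=nh_3^{2s+1}h_3^{2+2/p}\le h_3^{2+2/p}$, and (1.8) gives $\pi\le3h_3$. For $h\ge h_3$, (1.7) and Hölder's inequality yield $EZ_h^2\le C\sigma^2h^{1-2/p}$. Hence
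$$\Lambda_n(h)\le C(h_3/h)^{2s+3+2/p},$$
and the hypothesis holds again. ∎

**1.2 REMARK (COMPARISON WITH $\hat f_R$ AND THE USUAL ESTIMATOR)**

By Theorem 1.2 of Ahmad and Singh (1985), the limiting variance of $(nh)^{1/2}\hat f_R$ is $(f+f^2/\psi)\int K^2$, where $K$ is the kernel. This exceeds the value $f\int K^2$ for the usual estimator. Their condition for a smaller variance bounds $h^{-1}\int K^2$ from above, so it fails for small $h$ when the law, $x$ and $K$ are fixed.

Part (b) shows that $\tilde f$ avoids this loss. At any fixed law with $\pi>0$, for instance one whose copula has a positive density, $\tilde f$ retains the bias and variance expansions of the chosen $\hat f$ to every polynomial order. Part (a) shows that $\tilde f$ has a faster rate than $h_0^{2s}$ as soon as $\sigma=o(\sigma_0)$.

### 1.2 THE CASE OF UNKNOWN $\Psi$

Suppose that, in place of $\Psi$, we have $N\ge0$ additional observations on $X$, independent of the pairs. Allot $\lfloor N/m\rfloor$ of them to each subsample, without overlap. In (1.2), replace $\Psi$ by the empirical distribution function $\hat\Psi$ of all the $X$-values of that subsample. The rest of the construction is unchanged.

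**1.2 THEOREM**

*For all $n\ge1$, $N\ge0$, $1\le p\le\infty$, $\sigma\ge0$ and all laws in $\mathcal P(p,\sigma)$, the modified estimator satisfies*
$$\operatorname{MSE}(\tilde f)\le C\{n^{-2s}+h_\sigma^{2s}+(n+N)^{-2s/(2s+1)}\}.$$
*Part (b) of Theorem 1.1 continues to hold.*

PROOF. We may assume $n\ge2m$. Put $M=n+N$ and $h_M=M^{-1/(2s+1)}$. Each subsample has at least $M/(4m)$ values of $X$. Let $G$ be the empirical distribution function of their images under $\Psi$. Almost surely $\hat\Psi(X_{(i)})=G(U_{(i)})$.

Let $u_0$ be the left endpoint of $W_h\cap[0,1]$, and put
$$O_h=\sup_{u\in W_h\cap[0,1]}|G(u)-u-\{G(u_0)-u_0\}|.$$
Lemma 1.2, with $\zeta=1(U\in W_h)$ and $\xi=U$, gives $EO_h^2\le Ch/M$. Thus
$$P(O_h>h^{s+1})\le C(h_M/h)^{2s+1}.$$

On $\mathcal E\cap\{O_h\le h^{s+1}\}$, repeat the last paragraph of the proof of Lemma 1.3 with $q_0+G(u_0)-u_0$ in place of $q_0$. The derivative at $0$ is unchanged, and $L+1$ becomes $L+2$, which the definition of $A$ allows. So Lemma 1.3 holds with the extra term $C(h_M/h)^{2s+1}$, and Lemma 1.4 holds whenever also $h_*\ge h_M$.

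Since $h_M\le h_0$, Step 1 of Theorem 1.1 is unaffected. In Step 2 take $h_*=\max(1/n,h_\sigma,h_M)$. The statistic $Q$ does not involve $\Psi$, so (b) is unaffected. ∎

## 2. LOWER BOUNDS FOR THE MEAN SQUARED ERROR

Let $R_n(p,\sigma)$ be the minimax MSE for $f(y)$ over the laws in $\mathcal P(p,\sigma)$ with a given continuous $\Psi$. Let $R_{n,N}(p,\sigma)$ be the minimax MSE over all of $\mathcal P(p,\sigma)$, with $N$ additional observations. A quantile transformation reduces the given $\Psi$ to the uniform distribution on $[0,1]$, and a translation makes $y=1/2$.

We use Le Cam's two point method (Tsybakov (2009), Chapter 2). Suppose that two laws have values of $f(y)$ differing by $d$, and that the distributions of the data are within total variation $1/2$. Then every estimator has MSE at least $d^2/8$ at one of them. For $k$ independent observations, it suffices that the $\chi^2$ divergence of one observation be at most $1/(2k)$.

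Fix a $C^\infty$ function $\phi$ supported in $[-2,2]$, with $|\phi|\le2$ and $\phi(z)=z$ on $[0,1]$. For $h\le1/10$ define, on $[0,1]$,
$$F^h(u)=u+\kappa h^{s+1}\phi\Big(\frac{u-y}h\Big),\qquad f^h(u)=1+\kappa h^s\phi'\Big(\frac{u-y}h\Big).$$
Choose $\kappa\le1/16$, depending only on $s$ and $L$, so small that three conditions hold for all such $h$:

- $1/2\le f^h\le2$;
- $f^h$ satisfies the Hölder condition of $\mathcal P$;
- $\kappa\int|\phi'|\le1$ and $\kappa^2\int\phi'^2\le1/2$.

Note that $f^h(y)=1+\kappa h^s$.

The next lemma changes the density of $Y$, while keeping $X$ uniform, by altering the frequency of small jumps from $X$ to $Y$.

**2.1 LEMMA**

*Let $0<t\le h\le1/10$, $0<\eta\le1$ and $\varepsilon=h^{s+1}$. Suppose that*
$$\varepsilon\le\eta t,\qquad nh\varepsilon^2\le\eta t^2.\tag{2.1}$$
*Then there are two laws in $\mathcal P(p,6t(\eta h)^{1/p})$, both with $X$ uniform, whose values of $f(y)$ differ by $\kappa h^s$ and whose $\chi^2$ divergence is at most $1/(2n)$.*

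PROOF. Let $\omega$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Put
$$a(u)=\frac\eta4\,\omega\Big(\frac{u-y}h\Big),\qquad\gamma(u)=\frac{\kappa\varepsilon}t\,\phi\Big(\frac{u-y}h\Big).$$
By (2.1), $|\gamma|\le\eta/8$. Also $a=\eta/4$ on the support of $\gamma$. Under $P_\theta$, $\theta\in\{0,1\}$, let $X$ be uniform, and given $X=u$ let
$$Y=\begin{cases}u-t&\text{with probability }a(u)+\theta\gamma(u),\\ u+t&\text{with probability }a(u+t),\\ u&\text{otherwise.}\end{cases}$$
All jumps take place inside $(0,1)$. Adding the three contributions, we find that $Y$ has density
$$f_\theta(z)=1+\theta\{\gamma(z+t)-\gamma(z)\}=1+\theta\int_0^1\{f^h(z+\lambda t)-1\}\,d\lambda ,$$
where $f^h-1$ is extended by zero. Thus both laws lie in $\mathcal P$. Since $t\le h$, we have $f_1(y)-f_0(y)=\kappa h^s$.

Next, $P_\theta(X\ne Y)\le4\eta h$, so $\|X-Y\|_p\le4t(\eta h)^{1/p}$. The difference $F_\theta(z)-z=\theta\int_z^{z+t}\gamma$ is bounded by $\varepsilon/8$ and vanishes outside an interval of length $5h$. As $f_\theta\le2$ and $\varepsilon\le\eta^{1/p}t$,
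$$\|Y-F_\theta(Y)\|_p\le(\varepsilon/8)(10h)^{1/p}\le2t(\eta h)^{1/p}.$$
Since $U=X$, these bounds give $\|U-V\|_p\le6t(\eta h)^{1/p}$.

Finally, under $P_0$ the conditional probability of no jump is at least $1/2$. Therefore
$$\chi^2(P_1,P_0)\le\Big(\frac4\eta+2\Big)\int\gamma^2\le\frac{96\kappa^2h\varepsilon^2}{\eta t^2}\le\frac1{2n}.\qquad∎$$

**2.1 THEOREM (MINIMAX RATE)**

*Uniformly in $n\ge1$, $N\ge0$, $1\le p\le\infty$ and $\sigma\ge0$,*
$$R_n(p,\sigma)\asymp n^{-2s}+h_\sigma^{2s},\qquad R_{n,N}(p,\sigma)\asymp n^{-2s}+h_\sigma^{2s}+(n+N)^{-2s/(2s+1)}.$$

PROOF. The upper bounds are Theorems 1.1 and 1.2. We prove a lower bound for each term separately. In the first two constructions $X$ is uniform under both laws. The additional observations then carry no information, and the bounds apply to both risks.

*The term $n^{-2s}$.* Take $h=1/(10n)$. Under one law, $X=Y$ is uniform. Under the other, $Y$ has density $f^h$ and $X=F^h(Y)$. Both have $U=V$. They coincide outside the event $|Y-y|\le2h$, which has probability $4h$ under each. The samples are therefore within total variation $4nh<1/2$, and the risk is at least $cn^{-2s}$.

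*The term $h_\sigma^{2s}$.* Take $h=h_\sigma/12$. If $h<1/n$, the preceding bound suffices. Otherwise $nh\ge1$ and $nh^{2s+1}\le1$. Apply Lemma 2.1 with the following choices.

| Case | $t$ | $\eta$ | $t(\eta h)^{1/p}$ |
|---|---|---|---|
| $p\ge2$ | $\varepsilon\sqrt{nh}$ | $1$ | $\sigma(h/h_3)^{s+3/2+1/p}$ |
| $p<2,\ n\varepsilon\le1$ | $nh\varepsilon$ | $1/(nh)$ | $\sigma(h/h_1)^{s+2}$ |
| $p<2,\ n\varepsilon>1$ | $h$ | $nh^{2s+1}$ | $\sigma(h/h_2)^{(2s+2+p)/p}$ |

In each row $t\le h$, $\eta\le1$ and $\eta t^2=nh\varepsilon^2$. The ratio $\eta t/\varepsilon$ equals $\sqrt{nh}$, $1$ and $n\varepsilon$ respectively, so (2.1) holds. Each entry in the last column is at most $\sigma/12$. The two laws thus lie in $\mathcal P(p,\sigma/2)$, and the risk is at least $ch_\sigma^{2s}$.

*The term $(n+N)^{-2s/(2s+1)}$.* Let $X=Y$ have density $1$ or $f^h$, with $h=(n+N)^{-1/(2s+1)}/10$. Again $U=V$. The data amount to $n+N$ observations from one of these two densities, whose $\chi^2$ divergence is $\kappa^2h^{2s+1}\int\phi'^2\le1/\{2(n+N)\}$. This gives the last term. ∎

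**2.1 REMARK (SMOOTH JOINT DENSITIES)**

The laws just used are singular, whereas Ahmad and Singh assume a smooth joint density. For $\sigma>0$, with uniform $\Psi$ in the known case, the lower bounds also hold among laws with a $C^\infty$ density on the unit square.

To see this, take a finite smooth partition of unity $\{\omega_j\}$ on $[0,1]$, each member supported in an interval of length at most $\sigma/8$. Replace every observed $X$ by an independent draw from the density
$$x'\mapsto\sum_j\omega_j(X)\,\omega_j(x')\Big/\int_0^1\omega_j .$$
This operation preserves the uniform law, makes each joint density smooth, and cannot increase total variation. It moves $X$ by at most $\sigma/8$. Since $X$ has density at most $2$, it changes $U$ by at most $\sigma/2$. All the laws in the proof belong to $\mathcal P(p,\sigma/2)$, so the new laws belong to $\mathcal P(p,\sigma)$.

**2.1 COROLLARY (SPEARMAN'S $\rho$ AND KENDALL'S $\tau$)**

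*Let $\Psi$ be known and $\delta\ge0$. Over the laws in $\mathcal P$ with $\rho\ge1-\delta$, the minimax MSE is of order*
$$n^{-2s}+\min\Big\{n^{-\frac{2s}{2s+1}},\ (\delta/n)^{\frac s{s+2}}\Big\}.$$
*Over those with $\tau\ge1-\delta$, it is of order*
$$n^{-2s}+\min\Big\{n^{-\frac{2s}{2s+1}},\ (\delta/n)^{\frac{2s}{2s+3}},\ \delta^{\frac{2s}{s+2}}\Big\}.$$
*These risks are $o(n^{-2s/(2s+1)})$ if and only if $\delta=o(n^{-3/(2s+1)})$ and $\delta=o(n^{-2/(2s+1)})$, respectively.*

*If $\Psi$ is unknown, $(n+N)^{-2s/(2s+1)}$ is added to each rate, and $N/n\to\infty$ is added to each condition. The estimator $\tilde f$ attains all these rates without knowledge of $\delta$.*

PROOF. Since $\rho=1-6E(U-V)^2$, the first class is $\mathcal P(2,\sqrt{\delta/6})$.

Diaconis and Graham (1977) show that every permutation $\nu$ with $I$ inversions satisfies $I\le\sum_i|\nu(i)-i|\le2I$. Apply this to the ranks of a sample of size $k$, divide by $k^2$, and let $k\to\infty$. We obtain
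$$(1-\tau)/4\le E|U-V|\le(1-\tau)/2 .$$
The second class therefore lies between $\mathcal P(1,\delta/4)$ and $\mathcal P(1,\delta/2)$. The assertions follow from Theorems 1.1, 1.2 and 2.1, together with (1.1). ∎

Our last result shows that the use of $s$ in the construction of $\tilde f$ cannot be avoided. Liu and Gao (2019) found a similar obstruction for contaminated samples. We now display the smoothness as a subscript of $\mathcal P$.

**2.2 THEOREM (UNKNOWN SMOOTHNESS)**

*Let $\Psi$ be known, $0<s<s'$, and $\sigma_n=n^{-1/2-1/(s+1)}$. For some $\beta>0$, the minimax MSE over each of $\mathcal P_s(2,0)$ and $\mathcal P_{s'}(2,\sigma_n)$ is $O(n^{-2s/(s+1)-\beta})$. Nevertheless, every estimator has MSE at least $cn^{-2s/(s+1)}$ at some law in their union.*

PROOF. By Theorem 1.1, the two minimax risks are
$$O(n^{-2s})\qquad\text{and}\qquad O\Big(n^{-2s'}+n^{-\frac{2(s+2)}{s+1}\cdot\frac{s'}{s'+2}}\Big).$$
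The first assertion follows because $s'/(s'+2)>s/(s+2)$.

For the second, take $h=n^{-1/(s+1)}/10$. Let $Y'$ have density $f^h$, and put $X=F^h(Y')$. The law of $(X,Y')$ belongs to $\mathcal P_s(2,0)$. Couple $Y'$ maximally with a uniform variable $Y''$. Then
$$P(Y'\ne Y'')=\tfrac12\kappa h^{s+1}\int|\phi'|\le\frac1{2n},$$
and when they differ both lie in $[y-2h,y+2h]$. Hence
$$\|X-Y''\|_2\le2\kappa h^{s+1}(4h)^{1/2}+4h(2n)^{-1/2}\le4hn^{-1/2}\le\sigma_n ,$$
where we used $h^{s+1/2}\le n^{-1/2}$. So the law of $(X,Y'')$ belongs to $\mathcal P_{s'}(2,\sigma_n)$.

Samples of size $n$ from the two laws are within total variation $1/2$, and the values of $f(y)$ differ by $\kappa h^s$. The two point bound completes the proof. ∎

---

**KEY WORDS:** Auxiliary variate; Ratio estimator; Rank correlation; Minimax rate; Adaptation.

**ABSTRACT:** A univariate density, locally Hölder and bounded away from zero, is estimated at a point from paired observations with a continuous auxiliary variate. The distribution of that variate is either known or separately sampled. The minimax mean squared error is determined up to constants under a bound on Spearman's correlation, Kendall's correlation or any $L^p$ rank discordance, with no other assumption on the dependence. This yields a necessary and sufficient condition for improving the usual rate. For a known smoothness class, one ratio type estimator attains all these rates without knowing the strength of the dependence. Adaptation to the smoothness as well entails a polynomial loss.
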